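# On the Price of Not Knowing the Best Operator in Elitist Selection Hyper-heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Selection hyper-heuristics (SHHs) use learning periods, archives or rewards to find out which mutation operator to apply. We ask how much this knowledge is worth on arbitrary fitness landscapes when all $n$ operators $\mathrm{RLS}_k$, each flipping exactly $k$ bits, are available. Consider any pseudo-Boolean function with at most $m$ non-optimal values on which every non-optimal point is improved by some operator with probability at least $1/\tau$. An oracle that names this operator at every point gives an expected runtime of at most $m\tau$. Without the oracle, the fitness level method loses a factor of $n$. We prove that, from a uniformly random initial point, one fixed distribution over the operators achieves $\mathcal O(m\tau\sqrt{\log n}\,\log(n\tau))$ on every such function. For polynomial $\tau\ge n$ the overhead is $\mathcal O(\log^{3/2}n)$. We show that this is optimal in the worst case among all SHHs that accept only strict improvements and observe only the fitness of their current solutions, whatever their memory. For $n^2\le\tau\le2^{n/\log n}$, no black-box algorithm improves the worst-case overhead by more than $\mathcal O(\sqrt{\log n})$. The upper bound comes from an inequality, valid for every function, that compares the improvements made during a run with those the best operators would have offered. It extends to finite search spaces in which the operators repeat a symmetric elementary move.

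*Keywords:* Hyper-heuristics, parameter control, multimodal optimisation, runtime analysis, entropy

## 1. Introduction

Selection hyper-heuristics (SHHs) decide during the run which of several low-level heuristics to apply [1]. On bit strings, the natural complete set of heuristics is $H=\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_n\}$, where $\mathrm{RLS}_k$ flips $k$ distinct random bits. Every unary unbiased operator is a mixture of these and the identity [2]. The purpose of a learning mechanism is to avoid paying for all $n$ operators when only one of them is useful.

Concerning unimodal optimisation, the Generalised Random Gradient hyper-heuristic (GRG) keeps a randomly drawn operator until it fails $\tau$ times in a row. With constantly many operators and a suitable $\tau$, it attains on LeadingOnes the best runtime those operators allow, up to lower order terms [3]. Similar results have recently been obtained with a self-adjusting learning period [4] and with reinforcement learning [5].

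Concerning multimodal optimisation, stagnation detection tries increasing radii in turn [6], and the flex-EA stores successful radii in an archive [7]. Krejca and Witt designed the TwoRates function, whose gaps have two alternating widths, to exhibit the benefit of this archive. Ma, Oliveto and Warwicker [8] then showed that a single operator crosses both kinds of gap efficiently. They also proved that GRG with the complete heuristic set optimises TwoRates in expected time $\mathcal O(n\tau\log n)$ for polynomial $\tau\ge n^{\log9+\epsilon}$. Thus a function built to require two particular operators requires neither of them. This raises the question of whether any landscape can demand a different, precisely chosen operator at most of its improvements.

The alternative to learning is to draw the operator from a fixed heavy-tailed distribution. Power-law [9, 10], parabolic [11] and, on the integers, harmonic [12] distributions have been analysed. The general tool for such algorithms is the fitness level method [13], which charges the reciprocal of the probability of selecting the operator that is needed. Suppose that $f$ has at most $m$ non-optimal values and that every non-optimal point is improved by some operator with probability at least $1/\tau$. Every distribution gives some operator probability at most $1/n$, so this method guarantees only $\mathcal O(nm\tau)$. To the best of our knowledge, no better bound for this class of functions was known for any selection mechanism.

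In this paper, we reduce the factor $n$ to $\mathcal O(\sqrt{\log n}\,\log(n\tau))$. We assume nothing else about $f$, and the good operator may differ from one point to the next. The algorithm starts from a uniformly random point and draws its operators from one fixed distribution $\mu$, which depends only on $n$. The same bound holds for GRG with learning period $\tau$ if it draws from $\mu$. Both results follow from an inequality that holds for every function. In particular, over any polynomial number of iterations of random selection from $\mu$,

$$\mathbb E\Big[\sum_t\max_k\Pr[\mathrm{RLS}_k\text{ improves }x_t\mid x_t]\Big]=\mathcal O(\log^{3/2}n)\cdot\big(1+\mathbb E[\text{number of improvements}]\big).$$

The exponent $3/2$ is exact. For polynomial $\tau\ge n$ and a suitable $m=n^{\Theta(1)}$, we prove a worst-case lower bound of $\Omega(m\tau\log^{3/2}n)$ for every SHH that accepts only strict improvements and observes only the fitness of its current solutions. For these SHHs, no archive or reward scheme gives a better worst-case overhead than having no memory at all. For unrestricted black-box algorithms we prove $\Omega(m\tau\log\tau)$, for $n^2\le\tau\le2^{n/\log n}$ and a suitable $m$. Our runtime guarantee is relative to $m\tau$, not to the runtime of the oracle on the individual function. Section 5 shows that relative to the latter every algorithm can lose a factor $\Omega(n)$.

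The upper bound combines two facts. First, an operator can be much better than the operators of similar radius only if it moves the search into a much larger set, that is, only if it produces entropy. Second, a run starts with maximal entropy and loses only a logarithmic amount per improvement on average. Hence it cannot produce more than that on average either.

The first fact is related to lower bounds for Hamming distance in communication complexity [14, 15, 16]. Our proof adapts the phase cancellation argument of Rao and Yehudayoff [15], who treat independent points drawn from large subsets of the cube. It also uses the forward and backward entropy accounting of Sağlam [16], who compares walks of lengths $k-2$, $k$ and $k+2$. The intuition that precision costs entropy is familiar from thermodynamic uncertainty relations [17]. We prove all the estimates that we need.

Section 2 defines the algorithms and the function class. Section 3 compares an operator with its neighbours, and Section 4 derives the upper bounds. The lower bounds are in Section 5. Section 6 treats other search spaces, and Section 7 discusses what remains open.

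## 2. Preliminaries

We write $\log$ for the binary logarithm and $\ln^+z:=\max\{0,\ln z\}$. Entropies are measured in nats. We assume that $n$ is sufficiently large. Implicit constants never depend on the fitness function.

### 2.1. The Hyper-heuristics

Let $S=\{0,1\}^n$, and let $f:S\to\mathbb R$ be maximised. An *elitist SHH* is any instance of Algorithm 1. Its runtime is the first $t$ for which $x_t$ is optimal.

**Algorithm 1** Elitist Selection Hyper-heuristic

```
1: Draw x_0 uniformly at random from S
2: for t = 0, 1, 2, ... do
3:     Select k in {1, ..., n}, possibly at random and depending on the past
4:     y ← RLS_k(x_t)
5:     if f(y) > f(x_t) then x_{t+1} ← y else x_{t+1} ← x_t
```

An elitist SHH is *success-based* if line 3 uses only random bits, the earlier selections and the values $f(x_0),\dots,f(x_t)$. Its memory is unlimited. This covers GRG and the reinforcement learning SHH of [5]. It also covers stagnation detection and the flex-EA when they are run with strict acceptance.

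For $1\le z\le n$ let
$$\lambda(z):=\log\big(2\min\{z,n/z\}\big),\qquad\psi(z):=\frac1{z\sqrt{\lambda(z)}}.$$
With $\bar k:=\min\{k,n-k\}$, our distribution is
$$\mu_k:=\frac{\psi(\max\{1,\bar k\})}{\Psi},\qquad1\le k\le n,$$
where $\Psi$ is the normalising constant. Summing over dyadic ranges of $\bar k$ gives $\Psi=\Theta(\sqrt{\log n})$. Since $\lambda\ge1$ and $|\lambda(z')-\lambda(z)|\le|\log(z'/z)|$, for every $b\ge2$ we have
$$\psi(z')\ge\psi(z)/b^2\qquad\text{whenever }1/b\le z'/z\le b.\tag{1}$$

The Simple Random hyper-heuristic $\mathrm{SR}_\mu$ draws $k$ from $\mu$ in every iteration. The hyper-heuristic $\mathrm{GRG}_\mu$ draws $k$ from $\mu$, keeps it until it has failed $\tau$ times in a row, and then draws again.

### 2.2. The Functions

Let $p_k(x)$ be the probability that $\mathrm{RLS}_k$ strictly improves $x$. Define
$$p^*(x):=\max_kp_k(x),\qquad p_\mu(x):=\sum_k\mu_kp_k(x).$$
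For positive integers $m$ and $\tau$, the class $\mathcal F(m,\tau)$ consists of all functions with at most $m$ non-optimal values such that $p^*(x)\ge1/\tau$ for every non-optimal $x$. Every function belongs to such a class. For example, the estimates of [8] place TwoRates in $\mathcal F(n+1,\tau)$ for $\tau\ge n^{\log9+\epsilon}$.

### 2.3. Notation

Let $R_k(x,y)$ be the probability that $\mathrm{RLS}_k$ turns $x$ into $y$, and let $R_\mu:=\sum_k\mu_kR_k$. These matrices are symmetric and stochastic. For functions on a finite set, $\langle u,h\rangle:=\sum_xu(x)h(x)$ and $\|u\|:=\langle u,u\rangle^{1/2}$. For a set $A$ we write $g(A):=\sum_{x\in A}g(x)$.

## 3. Replacing an Operator by Its Neighbours

In this section, we show that the mixture $R_\mu$ can stand in for any single $R_k$, up to an error that is small in the Euclidean norm. We begin with three helper lemmata about weighted paths.

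Let $X$ be a finite set and let $\sigma_1,\dots,\sigma_r$ be involutions of $X$ without fixed points. Let $d_1,\dots,d_r$ be positive integers, called *sizes*. Let $0<p\le1/2$ and $u,h:X\to[0,\infty)$.

A *path* is a sequence $z=(z_0,\dots,z_r)$ in which step $j$ is either a *stay*, $z_j=z_{j-1}$, or a *move*, $z_j=\sigma_jz_{j-1}$. Its *length* is the sum of $d_j$ over its moves, and its *weight* is
$$W(z):=u(z_0)\,h(z_r)\,p^{\#\text{moves}}(1-p)^{\#\text{stays}}.$$
Let $c_\xi$ be the total weight of the paths of length $\xi$, and let $\Phi(\theta):=\sum_\xi c_\xi e^{\mathrm i\theta\xi}$. By Fourier inversion,
$$c_\xi\le\frac1{2\pi}\int_0^{2\pi}|\Phi(\theta)|\,d\theta.\tag{2}$$
The pairs $\{x,\sigma_jx\}$ are the *$j$-edges*. They partition $X$, and each carries four *transitions*: two stays and two moves.

**Lemma 1.** *Fix $\theta$ and let $\eta_j:=\sin^2(\theta d_j)/4$. For every $j$, one transition of every $j$-edge can be marked so that*
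$$|\Phi(\theta)|\le\sum_zW(z)\prod_{j:\ \text{step }j\text{ of }z\text{ is marked}}(1-\eta_j).$$

*Proof.* If complex numbers $\alpha,\beta$ enclose the angle $\varphi$, then $(|\alpha|+|\beta|)^2-|\alpha+\beta|^2=2|\alpha||\beta|(1-\cos\varphi)$. Since $|\alpha|+|\beta|+|\alpha+\beta|\le4\max\{|\alpha|,|\beta|\}$, we get
$$|\alpha+\beta|\le|\alpha|+|\beta|-\tfrac12(1-\cos\varphi)\min\{|\alpha|,|\beta|\}.\tag{3}$$
Define $h_r:=h$ and
$$h_{j-1}(x):=(1-p)h_j(x)+pe^{\mathrm i\theta d_j}h_j(\sigma_jx).\tag{4}$$
Then $\Phi(\theta)=\sum_xu(x)h_0(x)$.

Consider a $j$-edge $\{x,x'\}$ and let $\delta:=\arg h_j(x')-\arg h_j(x)$, with $\arg0:=0$. The two summands in (4) enclose the angle $\theta d_j+\delta$ at $x$ and the angle $\theta d_j-\delta$ at $x'$. The two cosines add up to $2\cos(\theta d_j)\cos\delta$. Hence, at one of the two endpoints, the angle $\varphi$ satisfies
$$1-\cos\varphi\ge1-|\cos(\theta d_j)|\ge2\eta_j.$$
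At this endpoint, mark the transition that corresponds to the summand of smaller modulus. By (3), the triangle inequality for (4) remains true when the marked summand is multiplied by $1-\eta_j$. Applying this for $j=1,\dots,r$ proves the claim. □

The first application will serve for radii that are large compared with the logarithm of the required accuracy.

**Lemma 2.** *Let $p=1/2$, let $D$ be a power of two, and let the sizes consist of $\kappa$ copies of each of $1,2,4,\dots,D$. Then, for every $\xi$,*
$$c_\xi\le\Big(\frac8{D\sqrt\kappa}+e^{-\kappa/160}\Big)\Phi(0)+e^{-\kappa/30}\|u\|\|h\|.$$

*Proof.* Fix $\theta$, let $t\in[0,\pi/2]$ be its distance from $\pi\mathbb Z$, and let $s:=\min\{1,Dt\}/2$. Some size $d$ satisfies $|\sin(\theta d)|\ge s$. Indeed, we take $d=D$ if $Dt\le\pi/2$, and otherwise a size with $dt\in(\pi/4,\pi/2]$. Let $J$ be the set of the $\kappa$ steps of this size. With the marks of Lemma 1, let $\nu(z)$ be the number of marked steps of $z$ in $J$.

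In the bound of Lemma 1, the paths with $\nu(z)>\kappa/10$ contribute at most $e^{-\kappa s^2/40}\Phi(0)$.

For the other paths, write $\sum_zW(z)2^{-\nu(z)}=\langle u,A_1\cdots A_rh\rangle$. The matrix $A_j$ has one $2\times2$ block for every $j$-edge. All block entries are $1/2$, except that the marked entry is $1/4$ when $j\in J$. Bounding each block by its Frobenius norm, $A_j$ has operator norm at most $\sqrt{13}/4$ for $j\in J$ and at most $1$ otherwise. So the paths with $\nu(z)\le\kappa/10$ have total weight at most
$$\big(2^{1/10}\sqrt{13}/4\big)^\kappa\|u\|\|h\|\le e^{-\kappa/30}\|u\|\|h\|.$$
Finally, the average of $e^{-\kappa s^2/40}$ over $\theta$ is at most
$$e^{-\kappa/160}+\frac2\pi\int_0^\infty e^{-\kappa D^2t^2/160}\,dt\le e^{-\kappa/160}+\frac8{D\sqrt\kappa}.$$
The claim follows from (2). □

The second application has a much smaller error term. It is needed to obtain the exponent $3/2$.

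**Lemma 3.** *Let $b\ge48$ and $\kappa\ge1$ be integers, let $p=1/b$ and $r=b\kappa$, and let all sizes be $1$. Then*
$$c_\kappa\le\frac{12b^3}{\sqrt\kappa}\Phi(0)+2\sum_{\xi\le\kappa/2}c_\xi+b^{-\kappa/32}\|u\|\|h\|.$$

*Proof.* Fix $\theta$ and let $\eta:=\sin^2\theta/4$. Let $\nu(z)$ be the number of marked steps of $z$. By Lemma 1,
$$|\Phi(\theta)|\le G:=\sum_zW(z)(1-\eta)^{\nu(z)}.$$
Suppose that
$$G>2\sum_{\xi\le\kappa/2}c_\xi\qquad\text{and}\qquad G>b^{-\kappa/32}\|u\|\|h\|.\tag{5}$$
We will show that then
$$G\le\Phi(0)\exp\Big(-\frac{\kappa\sin^2\theta}{128b^6}\Big).\tag{6}$$
This suffices by (2), because the average of $e^{-A\sin^2\theta}$ over $\theta$ is at most $A^{-1/2}$.

Let $Z$ be the random path with distribution $W(z)(1-\eta)^{\nu(z)}/G$. By (5), it has more than $\kappa/2$ moves with probability at least $1/2$. So its expected number of moves is at least $\kappa/4$.

Let $e_j$ be the $j$-edge that contains $Z_{j-1}$ and $Z_j$. Call a $j$-edge $e$ *balanced* if, given $e_j=e$, each of $Z_{j-1}$ and $Z_j$ takes each of the two endpoints with probability at least $p^2$. Let $U$ be the expected number of moves along unbalanced edges. We first show that $U\le\kappa/8$.

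Put $\ell_j:=-\ln p$ if step $j$ is a move and $\ell_j:=-\ln(1-p)$ otherwise. Writing $\mathrm H$ for entropy, the definition of $Z$ gives
$$\ln G\le\mathrm H(Z)+\mathbb E[\ln u(Z_0)]+\mathbb E[\ln h(Z_r)]-\sum_j\mathbb E[\ell_j].$$
By Jensen's inequality, $\mathbb E[\ln u(Z_0)]\le\ln\|u\|-\mathrm H(Z_0)/2$, and likewise for $h$ and $Z_r$. By the chain rule,
$$\mathrm H(Z)-\mathrm H(Z_0)\le\sum_j\mathrm H(Z_j\mid Z_{j-1}),\qquad\mathrm H(Z)-\mathrm H(Z_r)\le\sum_j\mathrm H(Z_{j-1}\mid Z_j).$$
Therefore,
$$\ln\frac{\|u\|\|h\|}G\ge\sum_j\Big(\mathbb E[\ell_j]-\tfrac12\mathrm H(Z_j\mid Z_{j-1})-\tfrac12\mathrm H(Z_{j-1}\mid Z_j)\Big).\tag{7}$$

Each of $Z_{j-1}$ and $Z_j$ determines $e_j$. So we may evaluate the $j$-th summand given $e_j=e$ and then average over $e$. Given $e_j=e$, both conditional entropies are at most the entropy of the indicator of a move. By Gibbs' inequality, this is at most $\mathbb E[\ell_j\mid e_j=e]$. If $e$ is unbalanced, one of the two is also at most the binary entropy of $p^2$, which is at most $3p^2\ln b$. Hence (5) and (7) give
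$$\frac\kappa{32}\ln b\ge\frac{\ln b}2\,(U-3p^2r).$$
Thus $U\le\kappa/16+3\kappa/b\le\kappa/8$. In expectation, at least $\kappa/8$ steps therefore lie on balanced edges.

Next, let $e$ be a balanced $j$-edge, and let $J(x,y):=\Pr[Z_{j-1}=x,Z_j=y\mid e_j=e]$. Since path weights are products over the steps, $J(x,y)=\alpha(x)t(x,y)\beta(y)$ with $\alpha,\beta\ge0$ and $p/2\le t(x,y)\le1$. Hence, for all $x,y,x',y'\in e$,
$$J(x,y)J(x',y')\ge\frac{p^2}4J(x,y')J(x',y).$$
Summing over $x'$ and $y'$ and using balance gives $J(x,y)\ge p^6/4$. This holds in particular for the marked transition, so $\mathbb E[\nu(Z)]\ge\kappa/(32b^6)$. Finally,
$$\Phi(0)/G=\mathbb E\big[(1-\eta)^{-\nu(Z)}\big]\ge e^{\eta\mathbb E[\nu(Z)]},$$
which proves (6). □

We can now compare $R_k$ with $R_\mu$.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $u,h:S\to[0,\infty)$, all $1\le k\le n$ and all $\Lambda\ge\ln n$,*
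$$\langle u,R_kh\rangle\le C\Lambda\sqrt{\log n}\,\langle u,R_\mu h\rangle+e^{-\Lambda}\|u\|\|h\|.$$

*Proof.* Let $Q_j:=\langle u,R_jh\rangle$ and $Q:=\Psi\sum_j\mu_jQ_j$. We show that $Q_k\le\mathcal O(\Lambda)Q+e^{-\Lambda}\|u\|\|h\|$.

For $k=n$ we have $Q_n\le Q$. The argument below for $k\le n/2$ uses only the radii $1,\dots,n-1$, on which $\mu_j=\mu_{n-j}$. So the case $n/2<k<n$ follows by complementing the argument of $h$. Let $k\le n/2$ and $\lambda:=\lambda(k)$.

Given integers $d_0,d_1,\dots,d_r$ with sum at most $n$, choose uniformly random disjoint sets $D_0,\dots,D_r$ of bit positions with these cardinalities. Let $X=S$, let $\sigma_j$ flip the bits in $D_j$, and compose $h$ with the flip of $D_0$, which preserves its norm. Any fixed union of the sets $D_j$ is uniform among the sets of its cardinality. Hence
$$\mathbb E[c_\xi]=\beta_\xi Q_{d_0+\xi},\qquad\beta_\xi:=\Pr\Big[\sum_{j=1}^rd_jI_j=\xi\Big],\tag{8}$$
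where the $I_j$ are independent Bernoulli variables with mean $p$. Lemmata 2 and 3 are linear in the $c_\xi$, so they also hold for these expectations.

*Case 1: $\Lambda\le k/1000$.* Let $\kappa:=\lceil160\Lambda\rceil\le k/4$, and let $D$ be the largest power of two with $4\kappa D\le k$. The sizes in Lemma 2 add up to less than $k/2$. Let $\xi^*$ maximise $\beta_\xi$, so that $\beta_{\xi^*}\ge1/n$, and put $d_0:=k-\xi^*$. Apply Lemma 2 to $\xi^*$ and divide by $\beta_{\xi^*}$. Since $e^{-\kappa/160}\le1/n\le1/(D\sqrt\kappa)$ and $D>k/(8\kappa)$, we obtain
$$Q_k\le\frac{72\sqrt\kappa}k\sum_{k/2\le j\le3k/2}Q_j+ne^{-\kappa/30}\|u\|\|h\|.$$
Here $ne^{-\kappa/30}\le e^{-\Lambda}$. Every $j$ in the sum has $\bar j\in[k/2,3k/2]$, so by (1) the sum is at most $4k\sqrt\lambda\,Q$. The claim follows because $\kappa$ and $\lambda$ are both $\mathcal O(\Lambda)$.

*Case 2: $k/1000<\Lambda<k\sqrt\lambda$ and $\lambda\ge\lambda_0$,* where $\lambda_0$ is a sufficiently large absolute constant. Let $b:=\lfloor2^{\lambda/20}\rfloor$, $\kappa:=\lfloor k/2\rfloor$ and $d_0:=k-\kappa$. Since $2^\lambda=2\min\{k,n/k\}$, we have
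$$48\le b\le\kappa,\qquad b^5\le(2k)^{1/4},\qquad bk\le n/2.$$
In the setting of Lemma 3, $\beta$ is a binomial distribution with mean and mode $\kappa$. So $\beta_\kappa\ge1/(r+1)$, and the Chernoff bound gives $\beta_\xi\le e^{-\kappa/8}$ for $\xi\le\kappa/2$. Dividing by $\beta_\kappa$ and using $r\le\kappa^2$, we obtain
$$Q_k\le\frac{13b^3}{\sqrt\kappa}\sum_{k/2\le j\le bk}Q_j+(r+1)b^{-\kappa/32}\|u\|\|h\|.$$
The last coefficient is $e^{-\Omega(k\lambda)}\le e^{-k\sqrt\lambda}\le e^{-\Lambda}$. By (1), the first term is at most $13b^5\sqrt{\lambda/\kappa}\cdot kQ=\mathcal O(k)Q=\mathcal O(\Lambda)Q$.

*Case 3: otherwise.* Now $k\sqrt\lambda=\mathcal O(\Lambda)$, and the definition of $\mu$ gives $Q_k\le k\sqrt\lambda\,Q$. □

## 4. Competing with the Best Operator

We now turn to runs on arbitrary functions. Fix $f$, an elitist SHH and a stopping time $T$ with finite expectation. Let $g_k(x)$ be the expected number of iterations $t<T$ in which $\mathrm{RLS}_k$ is applied to $x$. Define
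$$V:=1+\mathbb E[\text{number of improvements in the first }T\text{ iterations}],\qquad B:=\frac{\mathbb E[T]+1}V\ge1.$$
The central inequality of the paper is the following.

**Theorem 2.** *Let $w:S\to[0,\infty)$ satisfy $g_k(x)\ge\mu_kw(x)$ for all $k$ and $x$. Then*
$$\sum_xw(x)p^*(x)=\mathcal O\big(V\sqrt{\log n}\,\log(nB)\big).$$

The proof uses two lemmata. The first concerns only the landscape. It charges the advantage of the best operator to improvements along which a reference weight $g$ decreases.

**Lemma 4.** *Let $0\le w\le g$ be functions on $S$ with $g>0$, and let $L\ge\ln n$. Then*
$$\sum_xw(x)p^*(x)\le C\sqrt{\log n}\sum_{x,y:\,f(y)>f(x)}w(x)R_\mu(x,y)\Big(L+1+\ln^+\frac{g(x)}{g(y)}\Big)+5n^2e^{-L}g(S).$$

*Proof.* We use the usual dyadic decomposition of a comparison. Write the rank of $f(x)$ among the distinct values of $f$ as an $n$-bit number. Then $f(y)>f(x)$ if and only if there is a string $\pi$ such that the rank of $x$ starts with $\pi0$ and the rank of $y$ starts with $\pi1$. This string is unique.

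Let $A_{\pi,i}$ be the set of points $x$ whose rank starts with $\pi$ and for which $\lfloor\ln g(x)\rfloor=i$. Fix a best radius $k(x)$ for every $x$. For each tuple $(\pi,k,i,j)$, let $u$ equal $w$ on $\{x\in A_{\pi0,i}:k(x)=k\}$ and zero elsewhere. Let $h$ be the indicator of $A_{\pi1,j}$. Every improving pair $(x,y)$ belongs to exactly one tuple, so
$$\sum_xw(x)p^*(x)=\sum_{(\pi,k,i,j)}\langle u,R_kh\rangle.$$
Apply Theorem 1 to each term with $\Lambda=L+\max\{0,i-j\}$. For the pairs of this tuple, $\max\{0,i-j\}\le1+\ln^+(g(x)/g(y))$. This gives the first term of the claim.

For the error terms, $\|u\|^2\le e^{i+1}g(A_{\pi0,i})$ and $\|h\|^2\le e^{-j}g(A_{\pi1,j})$. By the inequality between the arithmetic and geometric means,
$$e^{-\Lambda}\|u\|\|h\|\le e^{-L}e^{-|i-j|/2}\big(g(A_{\pi0,i})+g(A_{\pi1,j})\big).$$
Since $\sum_{d\in\mathbb Z}e^{-|d|/2}<5$, the sum over $i$, $j$ and all $\pi$ of one length is at most $5e^{-L}g(S)$. There are $n$ lengths and $n$ radii. □

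The second lemma concerns the run. Let $g(x)$ be the expected number of times $t\in\{0,\dots,T\}$ with $x_t=x$. Then $g(x)\ge1/|S|$ and $g(S)=BV$. For $f(y)>f(x)$, the expected number of improvements from $x$ to $y$ is
$$F(x,y):=\sum_kg_k(x)R_k(x,y).$$
We put $F(x,y):=0$ for all other pairs, so that $\sum_{x,y}F(x,y)=V-1$.

**Lemma 5.** *We have*
$$\sum_{x,y}F(x,y)\ln^+\frac{g(x)}{g(y)}\le2V\big(1+\ln(nB)\big).$$

*Proof.* We first bound the increases of $g$. Since $g_k\le g$ and every $R_k$ is doubly stochastic,
$$\sum_{x,y}F(x,y)\frac{g(y)}{g(x)}\le n\,g(S)=nBV.$$
With $\ln^+z\le\ln(nB)+z/(nB)$, this gives
$$\sum_{x,y}F(x,y)\ln^+\frac{g(y)}{g(x)}\le V\ln(nB)+V.\tag{9}$$
The signed changes telescope along the run. Since $x_0$ is uniform, Jensen's inequality and $g\ge1/|S|$ give
$$\sum_{x,y}F(x,y)\ln\frac{g(x)}{g(y)}=\mathbb E[\ln g(x_0)]-\mathbb E[\ln g(x_T)]\le\ln\frac{BV}{|S|}+\ln|S|\le V+\ln B.\tag{10}$$
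As $\ln^+z=\ln z+\ln^+(1/z)$, adding (9) and (10) proves the claim. □

*Proof (of Theorem 2).* The hypothesis gives $w\le\sum_kg_k\le g$. It also gives $w(x)R_\mu(x,y)\le F(x,y)$ for all improving pairs. Apply Lemma 4 with $L=\ln(n^2B)$. The error term equals $5V$, and by Lemma 5 the main term is $\mathcal O(V\sqrt{\log n}\,\log(nB))$. □

For $\mathrm{SR}_\mu$ we may take $w=\sum_kg_k$. This yields the inequality stated in the introduction.

**Corollary 1.** *For every function $f$ and every number $T\ge1$ of iterations, $\mathrm{SR}_\mu$ satisfies*
$$\mathbb E\Big[\sum_{t<T}p^*(x_t)\Big]=\mathcal O\big(V\sqrt{\log n}\,\log(nT)\big).$$

We now derive the runtime bounds.

**Theorem 3.** *Let $f\in\mathcal F(m,\tau)$.*

*(a) Let $0<\delta\le1$. Suppose that an elitist SHH selects every $\mathrm{RLS}_k$ with probability at least $\delta\mu_k$ in every iteration, whatever the past. Then its expected runtime is $\mathcal O\big(\delta^{-1}m\tau\sqrt{\log n}\,\log(n\tau/\delta)\big)$. In particular, the expected runtime of $\mathrm{SR}_\mu$ is $\mathcal O\big(m\tau\sqrt{\log n}\,\log(n\tau)\big)$.*

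*(b) The expected runtime of $\mathrm{GRG}_\mu$ with learning period $\tau$ is $\mathcal O\big(m\tau\sqrt{\log n}\,\log(n\tau)\big)$.*

*Proof.* Let $T$ be the runtime. It has finite expectation, because every fresh selection at a non-optimal point leads to an improvement with probability bounded away from zero. We have $V\le m+1$, and we may assume $\mathbb E[T]\ge m$. Let $B':=(\mathbb E[T]+1)/(m+1)$. The function $v\mapsto v\log(n(\mathbb E[T]+1)/v)$ increases for $v\le\mathbb E[T]+1$. So, for every $w$ as in Theorem 2,
$$\sum_xw(x)p^*(x)=\mathcal O\big(m\sqrt{\log n}\,\log(nB')\big).\tag{11}$$

For (a), take $w=\delta\sum_kg_k$. It vanishes on optimal points, so the left side of (11) is at least $\delta\mathbb E[T]/\tau$. Hence
$$B'=\mathcal O\big(\delta^{-1}\tau\sqrt{\log n}\,\log(nB')\big).$$
This implies $\log(nB')=\mathcal O(\log(n\tau/\delta))$. Substituting back proves (a).

For (b), let $a(x)$ be the expected number of draws from $\mu$ made at the non-optimal point $x$. Once drawn at $x$, the operator $\mathrm{RLS}_k$ is applied to $x$ an expected number of times equal to
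$$\sum_{s<\tau}(1-p_k(x))^s\ge\sum_{s<\tau}(1-p^*(x))^s\ge\frac{1-1/e}{p^*(x)}.$$
So we may take $w(x)=(1-1/e)a(x)/p^*(x)$ on non-optimal points and $w=0$ elsewhere. Then (11) bounds $\sum_xa(x)$. After a draw or an improvement, at most $\tau$ iterations pass until the next such event. Hence $\mathbb E[T]\le\tau(m+\sum_xa(x))$, and we conclude as in (a). □

The runtime bound for $\mathrm{SR}_\mu$ also holds if offspring of equal fitness are accepted. The only change is that the telescoping sum in (10) acquires the neutral moves. An unordered pair $\{x,y\}$ of non-optimal points of equal fitness contributes
$$R_\mu(x,y)\,(g(x)-g(y))\,(\ln g(x)-\ln g(y))\ge0.$$
So the upper bound in (10) remains valid for the improving moves.

Theorem 2 averages over a run. A single fitness level can be treated on its own if the better points are at most polynomially more numerous.

**Corollary 2.** *Let $c>0$ be a constant. Let $A$ be the set of all points of some fitness value, and let $A^+$ be the set of points of at least this fitness. If $|A^+|\le n^c|A|$, then*
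$$\frac1{|A|}\sum_{x\in A}p^*(x)\le\mathcal O(\log^{3/2}n)\,\frac1{|A|}\sum_{x\in A}p_\mu(x)+n^{-c}.$$

*Proof.* Apply Lemma 4 with $L=\ln(10n^{2c+2})$. Take $w$ to be the indicator of $A$, and take $g=1$ on $A^+$ and $g=2^{-n}$ elsewhere. □

## 5. The Limits of Learning

In this section, we bound how much any learning mechanism can improve on Theorem 3. The algorithms may know $m$ and $\tau$. We start with unrestricted black-box algorithms, which may evaluate arbitrary search points.

**Theorem 4.** *Let $n^2\le\tau\le2^{n/\log n}$. There is an $m=\mathcal O(n/\log\tau)$ such that every black-box algorithm needs $\Omega(n\tau)=\Omega(m\tau\log\tau)$ expected evaluations on some $f\in\mathcal F(m,\tau)$.*

*Proof.* For $0\le j\le\log n$, split the integers in $(n2^{-j-1},n2^{-j}]$ into as few intervals as possible with at most $\lfloor\log\tau/(j+3)\rfloor\ge1$ elements each. Add the interval $\{0\}$. The number of intervals is
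$$m=\mathcal O\Big(\log n+\sum_j\frac{(j+3)n2^{-j}}{\log\tau}\Big)=\mathcal O(n/\log\tau).$$
Let $f_0(x)$ depend only on the interval that contains the number $z$ of zeros of $x$, with lower intervals being strictly better. If $z$ lies in the $j$-th range, a lower interval is reached by flipping $d$ zeros, for some $d\le\min\{z,\log\tau/(j+3)\}$. The operator $\mathrm{RLS}_d$ does this with probability
$$\binom zd\Big/\binom nd\ge\Big(\frac z{en}\Big)^d\ge2^{-(j+3)d}\ge1/\tau.$$

Now choose an integer $k\in[n/4,n/2]$ uniformly at random. Choose a uniformly random set of $\lceil\binom nk/\tau\rceil$ strings with exactly $k$ zeros, and give them a common fitness above all values of $f_0$. The operator $\mathrm{RLS}_k$ improves $1^n$ with probability at least $1/\tau$. So the resulting function lies in $\mathcal F(m,\tau)$.

Every fixed string is optimal with probability $\mathcal O(1/(n\tau))$. Until it finds an optimum, an algorithm with fixed random bits makes the same queries as on $f_0$. By a union bound, it succeeds within $t$ queries with probability $\mathcal O(t/(n\tau))$. □

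The same proof works with $f_0=\text{OneMax}$ and $\tau=n^2$. An SHH that knows $k$ then needs $\mathcal O(n^2)$ expected iterations, while every black-box algorithm needs $\Omega(n^3)$ on some instance. So a single improvement can carry an overhead of order $n$, and the averaging in Theorem 2 cannot be dropped.

For success-based SHHs, the upper bound is matched exactly.

**Theorem 5.** *Let $a\ge1$ be a constant integer and let $n\le\tau\le n^a$. There is an $m=n^{\Theta(1)}$ such that every success-based elitist SHH has expected runtime $\Omega(m\tau\log^{3/2}n)$ on some $f\in\mathcal F(m,\tau)$.*

The function will alternate between two kinds of level. Leaving one kind requires a hidden radius, chosen from $\Theta(\log^{3/2}n)$ essentially different candidates. Leaving the other kind prepares the next such step without revealing its radius. We describe the building blocks, estimate the transition probabilities in two lemmata, and then prove the theorem.

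Let $c:=400a$ and $K:=\lceil n^{1/5}\rceil$. Let $N$ be the largest multiple of four with $M:=2^N\le n^{1/(10c)}$. Fix $M$ disjoint blocks of bit positions of a common even size $s_0=(1+o(1))n/(KM)$. The parities of these blocks form the *counter* of a search point.

Let $\Sigma$ be a set of $\Theta(N^{3/2})$ even integers in $[M^{0.01}n/K,\,M^{0.02}n/K]$, any two of which differ by a factor of at least $e^{1/\sqrt N}$. For each $s\in\Sigma$, fix $N$ disjoint blocks of size $s$ outside the counter blocks. Their parities form the *$s$-register*. Registers for different $s$ may overlap.

Let $\varphi(z):=(1-e^{-2z})/2$, the probability that a Poisson variable with mean $z$ is odd. In the *independent model* of $\mathrm{RLS}_k$, the parities of disjoint blocks change independently, that of a block of size $s$ with probability $\varphi(\bar ks/n)$.

**Lemma 6.** *For every $k$ and $s\in\Sigma$, the probability that $\mathrm{RLS}_k$ changes the counter and the $s$-register by a prescribed pattern is within $\mathcal O(n^{-1/6})$ of its value in the independent model.*

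*Proof.* All blocks have even size, so $\mathrm{RLS}_k$ and $\mathrm{RLS}_{n-k}$ act identically on the parities. We may thus assume $k=\bar k$.

First let $k\le K\log^2n$. Drawing the $k$ positions with replacement changes any probability by at most $k^2/n$. Each draw hits one of the $M+N$ blocks with a probability $\gamma\le2NM^{0.02}/K$. Replacing this Bernoulli number of hits by a Poisson number with the same mean costs at most $\gamma^2$ per draw. The result is the independent model, and $k^2/n+k\gamma^2=\mathcal O(n^{-1/6})$.

Now let $k>K\log^2n$. Consider either the independent model or standard bit mutation with rate $k/n$. In both, the counter bits change independently, with a probability between $\Omega(\log^2n/M)$ and $1/2$. So every pattern has probability $e^{-\Omega(\log^2n)}$. The same holds for $\mathrm{RLS}_k$, which is standard bit mutation conditioned on an event of probability at least $1/(n+1)$. □

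In the independent model, let $\chi_j(k)$ be the probability that $j$ prescribed counter bits change and the others do not. Thus $\chi_j(k)=\varphi^j(1-\varphi)^{M-j}$ with $\varphi=\varphi(\bar ks_0/n)$. This is non-increasing in $j$ and at most $(j/M)^j$. For constant $j$ we obtain
$$\chi_j(k)=\mathcal O\bigg(\Big(\frac{\min\{\bar k,K\}}{KM}\Big)^j\bigg),\quad\text{with a matching lower bound if }\bar k\le K.\tag{12}$$
Let $q(k,s)$ be the probability, in the independent model, that exactly three prescribed counter bits and exactly $N/4$ prescribed bits of the $s$-register change. Let $q^*(s):=\max_kq(k,s)$.

**Lemma 7.** *We have $q^*(s)\ge M^{-4}$ for all $s\in\Sigma$, and $\sum_{s\in\Sigma}q(k,s)/q^*(s)=\mathcal O(1)$ for all $k$.*

*Proof.* We may assume $\bar k>0$, since otherwise $q(k,s)=0$. Let $z_0:=(\ln2)/2$ and $y:=\ln(\bar ks/(z_0n))$. A register bit changes with probability $\varphi=(1-2^{-e^y})/2$, which equals $1/4$ at $y=0$. We have
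$$q(k,s)=\chi_3(k)\,M^{-(2-\frac34\log3)}\,e^{-N\,\mathrm{KL}(1/4\,\|\,\varphi)},$$
where $\mathrm{KL}$ is the relative entropy of Bernoulli distributions and $2-\frac34\log3<0.82$.

Let $k_s$ be the integer nearest to $z_0n/s$. Then $k_s\le K$ and $k_s=\Omega(KM^{-0.02})$. At $k=k_s$ the exponential factor is $1-o(1)$. By (12), $q(k_s,s)=\Omega(M^{-3.06-0.82})$, which proves the first claim.

By (12) and Pinsker's inequality,
$$\frac{q(k,s)}{q^*(s)}\le\frac{q(k,s)}{q(k_s,s)}=\mathcal O\Big(\min\{e^{3y},M^{0.06}\}\,e^{-2N(\varphi-1/4)^2}\Big).$$
For $y>2$ we have $\varphi>0.49$, and the bound is $\mathcal O(e^{-0.07N})$. For $y\le2$ it is $\mathcal O\big(e^{-\Omega(N\min\{y^2,1\})}\big)$. As $s$ ranges over $\Sigma$, the values of $y$ are at least $1/\sqrt N$ apart. So the sum is
$$\mathcal O\Big(\sum_{j\ge0}e^{-\Omega(j^2)}+|\Sigma|e^{-\Omega(N)}\Big)=\mathcal O(1).\qquad\square$$

*Proof (of Theorem 5).* Let $\rho:=2\lfloor M/(4(c+3))\rfloor$ and let $s_1,\dots,s_\rho\in\Sigma$. Say that the counter *shows* $j$ if it equals $1^j0^{M-j}$. Let $G_0$ be the set of points whose counter shows $0$. For $1\le i\le\rho$, define two sets.

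- $\hat E_i$ contains the points whose counter shows $(c+3)i-3$ and whose $s_i$-register is $0^N$.
- $\hat G_i$ contains the points whose counter shows $(c+3)i$ and whose $s_i$-register is $1^{N/4}0^{3N/4}$.

We thin these sets to make all steps equally hard. Their respective *densities* are
$$\alpha:=\frac{2M}{\tau\chi_c(K)}=\Theta(M^{c+1}/\tau),\qquad\alpha_{s_i}:=\frac2{\tau q^*(s_i)}.$$
By Lemma 7 and $\tau\ge n$, we have $\alpha_{s_i}\le\alpha\le1$.

Keep each point of a set independently with probability equal to its density. Fix $x$ and $k$ with $\bar k\ge c$, so that $\binom nk\ge n^{2a+4}$. Compare the probability that $\mathrm{RLS}_k(x)$ lies in the thinned set with the density times the probability for the full set. By Hoeffding's inequality, they differ by more than $n^{-a-1}$ with probability at most $2e^{-2n^2}$. So some outcome satisfies this estimate for all such $x$ and $k$. For every $i$ and every value of $s_i$, fix such outcomes $E_i\subseteq\hat E_i$ and $G_i\subseteq\hat G_i$.

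Let $f_0(x)$ be the number of zeros in the counter of $x$. Define $f:=M+2i-1$ on $E_i$, $f:=M+2i$ on $G_i$, and $f:=f_0$ elsewhere. We call $G_0,E_1,G_1,\dots,G_\rho$ the *levels*.

We now compute the transition probabilities from a point on a level. Put $\varepsilon:=1/(M^2\tau)$. Every improvement changes the parities of at least $c$ disjoint blocks. So for $\bar k<c$ no higher set is reached, thinned or not, and the thinning estimate holds for these $k$ too. By Lemma 6, we may use the independent model multiplied by the densities. The total error over all levels is $\mathcal O(M\alpha n^{-1/6}+Mn^{-a-1})=\mathcal O(\varepsilon)$. We obtain the following.

1. Skipping a level changes at least $c+3$ counter bits, and different levels require different numbers of them. By (12), a skip has probability at most $\alpha(\chi_{c+3}(k)+M\chi_{c+4}(k))+\mathcal O(\varepsilon)=\mathcal O(\varepsilon)$.
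2. From $E_i$, level $G_i$ is reached with probability $\alpha_{s_i}q(k,s_i)\pm\mathcal O(\varepsilon)$.
3. From $G_{i-1}$, level $E_i$ is reached with probability $\alpha\chi_c(k)/M\pm\mathcal O(\varepsilon)$. Indeed, if $\bar k\ge KM^{-0.009}$, then $\bar ks_i/n\ge M^{0.001}$, and each register value has probability $(1\pm n^{-\omega(1)})/M$ in the independent model. For smaller $\bar k$, (12) gives $\alpha\chi_c(k)=\mathcal O(M^{1-0.009c}/\tau)=\mathcal O(\varepsilon)$.

The maximiser of $q(\cdot,s_i)$ in item 2, and $k=K$ in item 3, succeed with probability $(2\pm o(1))/\tau$. A point outside the levels has a non-zero counter, and $\mathrm{RLS}_1$ improves it with probability at least $1/n$. Hence $f\in\mathcal F(m,\tau)$ for $m:=2M$.

Fix $s_1,\dots,s_{\rho/2}$ arbitrarily, and draw the remaining $s_i$ independently and uniformly from $\Sigma$. We compare the true run with an *ideal run*. Until its fitness reaches at least $M$, the ideal run uses the function in which the levels with $i>\rho/2$ are omitted. Afterwards its fitness rises by one with probability exactly $\alpha_{s_i}q(k,s_i)$ or $\alpha\chi_c(k)/M$, according to its level, and otherwise stays unchanged. This is well defined because a success-based SHH sees only the fitness of its current solutions.

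When the ideal run arrives at $E_i$ with $i>\rho/2$, the value $s_i$ is uniform and independent of the past. Given the past and the random bits of the SHH, the radii it selects until its next success form a fixed sequence. By Lemma 7, it leaves $E_i$ within $t$ iterations with probability $\mathcal O(t/(\tau|\Sigma|))$. So, with conditional probability at least $1/2$, it stays for $\Omega(\tau|\Sigma|)$ iterations. The ideal run visits all $\rho/2$ such levels. By a Chernoff bound, with probability $1-o(1)$ it lasts longer than some $t^*=\Theta(M\tau\log^{3/2}n)$.

It remains to couple the two runs up to time $t^*$. Before the fitness reaches $M$, they can separate only if the counter of a generated point shows some $j\in[M/5,M/2]$. We use the usual symmetry argument for short paths (see e.g. [18]). In this phase the generated points are those of a run on $f_0$, which is invariant under permutations of the counter blocks. So each of them has such a counter with probability at most $M/\binom M{\lceil M/5\rceil}=2^{-\Omega(M)}$.

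Afterwards, items 1–3 allow us to couple the fitness values so that they separate with probability $\mathcal O(\varepsilon)$ per iteration. The total failure probability is $\mathcal O(t^*(2^{-\Omega(M)}+\varepsilon))=o(1)$. Hence the true expected runtime, averaged over the $s_i$, is $\Omega(t^*)$. Some choice of the $s_i$ attains this bound. □

## 6. Using Other Search Spaces

Hyper-heuristics are meant to work across problem domains, and our upper bound uses little about bit strings. Let $S$ be any finite set, and let $n\ge\log|S|$ be an integer. Let $P$ be a symmetric stochastic matrix on $S$ that describes an elementary move. Examples are a random transposition or a random segment reversal of a permutation.

Replace $\mathrm{RLS}_k$ by $k$ independent elementary moves followed by one evaluation, so that $R_k:=P^k$. We compete with the strengths up to $n/2$. That is, we now put $p^*(x):=\max_{k\le n/2}p_k(x)$ and define $\mathcal F(m,\tau)$ accordingly.

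**Theorem 6.** *In this setting, Theorem 1 holds for $k\le n/2$. Theorem 2, Theorem 3(a) and Corollaries 1 and 2 hold as stated. The constants do not depend on $S$ or $P$.*

*Proof.* For $k\le n/2$, the proof of Theorem 1 uses bit strings only to establish (8). We give a substitute.

By the Birkhoff–von Neumann theorem, there are independent random permutations $\pi_0,\dots,\pi_r$ of $S$ with $\Pr[\pi_j(x)=y]=P^{d_j}(x,y)$. Since $P$ is symmetric, $\pi_j^{-1}$ has the same transition probabilities. Let $X:=S\times\{-1,1\}^r$. Let $\sigma_j$ map $(x,s)$ to $(\pi_j^{s_j}(x),s')$, where $s'$ is $s$ with its $j$-th sign reversed. This is an involution without fixed points.

Use the functions $(x,s)\mapsto u(x)$ and $(x,s)\mapsto h(\pi_0(x))$ on $X$. The product of their norms is $2^r\|u\|\|h\|$. A path uses each $\pi_j$ at most once, so independence gives $\mathbb E[c_\xi]=2^r\beta_\xi Q_{d_0+\xi}$. The factor $2^r$ cancels in Lemmata 2 and 3, and Theorem 1 follows as before.

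The proofs of the other statements use only Theorem 1 for the radii that define $p^*$, double stochasticity, the uniform initial point and $|S|\le2^n$. □

## 7. Conclusion and Discussion

Ma, Oliveto and Warwicker found that the gaps of TwoRates do not need the operators they were designed for. We have shown that an averaged form of this phenomenon holds for every function. Along a polynomially long run of $\mathrm{SR}_\mu$, the best of all $n$ operators, chosen anew at every point, offers an expected number of improvements that is only $\mathcal O(\log^{3/2}n)$ times the expected number of points visited. For polynomial $\tau\ge n$, the optimal worst-case overhead of success-based elitist SHHs over the classes $\mathcal F(m,\tau)$ is $\Theta(\log^{3/2}n)$, and it is attained without memory.

Learning can still pay off on individual functions. It can save polylogarithmic factors, and it can save more when a small fraction of the improvements takes most of the time. It can also influence which improvements are made. Theorem 3(a) shows how to combine the two approaches: any elitist SHH inherits our guarantee if, in each iteration, it draws its operator from $\mu$ with probability $1/2$.

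Two questions remain open. First, for algorithms that inspect the fitness of rejected offspring, Theorems 3 and 4 leave a gap of order $\sqrt{\log n}$. We do not know whether this information can close it. Second, our entropy argument pays for each accepted improvement. It would be interesting to find its counterpart for move-acceptance hyper-heuristics, which may accept many moves without making progress.

## References

[1] E. K. Burke, M. Gendreau, M. Hyde, G. Kendall, G. Ochoa, E. Özcan, R. Qu, Hyper-heuristics: A survey of the state of the art, Journal of the Operational Research Society 64 (2013) 1695–1724.

[2] B. Doerr, C. Doerr, J. Yang, Optimal parameter choices via precise black-box analysis, Theoretical Computer Science 801 (2020) 1–34.

[3] A. Lissovoi, P. S. Oliveto, J. A. Warwicker, Simple hyper-heuristics control the neighbourhood size of randomised local search optimally for LeadingOnes, Evolutionary Computation 28 (3) (2020) 437–461.

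[4] B. Doerr, P. S. Oliveto, J. A. Warwicker, Selection hyper-heuristics can automatically adjust the learning period to optimally solve pseudo-Boolean problems, arXiv:2605.29916 (2026).

[5] P. S. Oliveto, Z. Wang, P. Wu, M. Xu, On the runtime analysis of reinforcement learning hyper-heuristics, arXiv:2607.22036 (2026).

[6] A. Rajabi, C. Witt, Stagnation detection with randomized local search, Evolutionary Computation 31 (1) (2023) 1–29.

[7] M. S. Krejca, C. Witt, A flexible evolutionary algorithm with dynamic mutation rate archive, in: Proc. of GECCO 2024, ACM, 2024, pp. 1578–1586.

[8] Y. Ma, P. S. Oliveto, J. A. Warwicker, On the effectiveness of random gradient hyper-heuristics for multimodal optimisation. Extended abstract: Random gradient hyper-heuristics can learn to escape local optima in multimodal optimisation, in: Proc. of GECCO 2025, ACM, 2025.

[9] B. Doerr, H. P. Le, R. Makhmara, T. D. Nguyen, Fast genetic algorithms, in: Proc. of GECCO 2017, ACM, 2017, pp. 777–784.

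[10] T. Friedrich, A. Göbel, F. Quinzan, M. Wagner, Evolutionary algorithms and submodular functions: Benefits of heavy-tailed mutations, arXiv:1805.10902 (2018).

[11] D. Corus, P. S. Oliveto, D. Yazdani, Fast immune system-inspired hypermutation operators for combinatorial optimization, IEEE Transactions on Evolutionary Computation 25 (5) (2021) 956–970.

[12] M. Dietzfelbinger, J. E. Rowe, I. Wegener, P. Woelfel, Tight bounds for blind search on the integers and the reals, Combinatorics, Probability and Computing 19 (2010) 711–728.

[13] I. Wegener, Methods for the analysis of evolutionary algorithms on pseudo-Boolean functions, in: Evolutionary Optimization, Kluwer, 2002, pp. 349–369.

[14] A. Chakrabarti, O. Regev, An optimal lower bound on the communication complexity of Gap-Hamming-Distance, SIAM Journal on Computing 41 (5) (2012) 1299–1317.

[15] A. Rao, A. Yehudayoff, Anti-concentration and the exact Gap-Hamming problem, arXiv:2201.01374 (2022).

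[16] M. Sağlam, Near log-convexity of measured heat in (discrete) time and consequences, in: Proc. of FOCS 2018, IEEE, 2018. arXiv:1808.06717.

[17] A. C. Barato, U. Seifert, Thermodynamic uncertainty relation for biomolecular processes, Physical Review Letters 114 (2015) 158101.

[18] T. Jansen, I. Wegener, Evolutionary algorithms: How to cope with plateaus of constant fitness and when to reject strings of the same fitness, IEEE Transactions on Evolutionary Computation 5 (6) (2001) 589–599.
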